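# Degrees of Non-Determinism in Functional Logic Programming with Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus CRWLF of López-Fraguas and Sánchez-Hernández describes a lazy non-deterministic function by its sufficient approximation sets, which are consistent and monotonic. We ask whether every such description belongs to a program, and what must be added to the language if not. We study *tables*, the monotonic descriptions with Boolean arguments and Boolean tuples as results, for first-order programs without extra variables. A table is definable exactly when it is equivalent to a finite union of monotonic deterministic functions, and some two-valued tables are not. For every $n\ge1$, some table with at most $n+1$ results per call is undefinable from all monotonic primitives with at most $n$. For tables that are coverings, definability from those primitives holds exactly when every composition factor of the monodromy group embeds in the symmetric group on $n$ letters. Definability of a covering from cyclic coverings holds exactly when its group is solvable.

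## 1 Introduction

This paper is about the expressive power of functional logic programs that can observe failure. Our setting is CRWLF [LS04], which extends the rewriting logic CRWL [GHLR99] of non-strict non-deterministic functions with call-time choice. Its central statement $e\lhd\mathcal C$ says that the finite set $\mathcal C$ approximates all the reductions of $e$ at once. Such a set is called a *sufficient approximation set* (SAS).

López-Fraguas and Sánchez-Hernández prove that two SAS's of an expression are consistent, and that refining an expression loses no information [LS04, Theorem 1 and Proposition 2]. We ask about the converse. Does every assignment of SAS's that respects these laws come from a program? If not, which primitives are missing?

The question is already rich for *tables*, the finite monotonic assignments with Boolean arguments and tuples of Booleans as results. Call a table or primitive *$n$-valued* if it returns at most $n$ results on each tuple of argument values. For first-order programs without extra variables, as in [LS04], we prove the following.

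- A table is definable if and only if it is equivalent to a finite union of monotonic deterministic functions. Some 2-valued table is not definable (Theorem 1 and Corollary 2).
- Certain tables, the *coverings*, carry a permutation group. A covering is definable from $n$-valued primitives if and only if each composition factor of its group embeds in the symmetric group $\mathfrak S_n$. It is definable from coverings with cyclic groups if and only if its group is solvable (Theorem 2).
- For each $n\ge2$, some $(n+1)$-valued table is undefinable from all $n$-valued primitives and all covering tables together (Theorem 3). The hierarchy by number of values is therefore strict at every level.

In the negative results the $n$-valued primitives may be infinite and non-computable, and the program may leave failed branches among its results.

There is related work in three areas. In semantics, definability of finite elements goes back to Plotkin [Plo77], and Sieber [Sie93] studies full abstraction for powerdomain models of a non-deterministic PCF. The closest predecessor is Russell [Rus90]. He represents *oraclizable* dataflow networks by sets of continuous functions, and shows that they form a proper subclass of the Egli–Milner monotone networks. Theorem 1 is the counterpart of this for CRWLF. Our main results, Theorems 2 and 3, describe the structure inside the gap, and we know of no earlier version of them.

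Our smallest undefinable table is the support of the Popescu–Rohrlich box [PR94]. Reading such boxes as bundles without global sections is due to [AB11, ABKLM15]. Dupuis et al. prove that no finite set of non-local boxes simulates all others [DGHMP07]. For $p$ prime, finitely many boxes with uniform outputs on fewer than $p$ letters cannot simulate the modulo-$p$ box [DGM06]. Those arguments use the arithmetic of probabilities and concern parties who cannot communicate. Our primitives carry no probabilities, and our programs may combine all their data. In this different model we obtain a separation at every $n$, and an exact criterion for coverings with arbitrary finite groups.

The group-theoretic condition comes from the theory of solvability by $k$-radicals (see [BK12]). Finite groups play a similar role for symmetric term operations [CK16, MS24]. The sign computation in Theorem 3 extends the idea of an example of Kun, which has symmetric polymorphisms of all arities but no ternary totally symmetric one (see [CK16, Remark 5]).

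Section 2 gives examples, and Section 3 recalls the calculus and adds primitives. Section 4 reduces programs to a normal form and treats plain definability. Section 5 introduces coverings, and Section 6 proves the two main results. Section 7 concludes.

## 2 The Interest of Definability in CRWLF

We write $1,0$ for *true*, *false*, and $\mathbb B=\{\bot,0,1\}$. The constant $\mathsf F$ represents failure.

**Example 1 (Parallel connectives).** Consider the rules
$$both(1,1)\to1,\qquad nand(X,Y)\to fails(both(X,Y)),\qquad loop\to loop.$$
A call to $both$ fails as soon as either argument is $0$, even if the other diverges. So $nand$ is the NAND of Kleene's three-valued logic. Proposition 3 deduces that every deterministic table is definable.

**Example 2 (Two correlated answers).** We want a function $pr$ of two Booleans that returns a pair. Each component must be available as soon as the corresponding argument is, and the components must differ exactly when both arguments are $1$.

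| $x$ | $pr(x)$ |
|---|---|
| $(\bot,\bot)$ | $\{\langle\bot,\bot\rangle\}$ |
| $(0,\bot),(1,\bot)$ | $\{\langle0,\bot\rangle,\langle1,\bot\rangle\}$ |
| $(\bot,0),(\bot,1)$ | $\{\langle\bot,0\rangle,\langle\bot,1\rangle\}$ |
| $(0,0),(0,1),(1,0)$ | $\{\langle0,0\rangle,\langle1,1\rangle\}$ |
| $(1,1)$ | $\{\langle0,1\rangle,\langle1,0\rangle\}$ |

When the arguments are refined, every old result is refined by a new one, and every new result refines an old one. This is how SAS's behave. Nevertheless, no program has this table.

**Example 3 (Failure reveals the difference).** For each $x$ and each $y\in pr(x)$, write a rule $f(x)\to y$, replacing $\bot$ by fresh variables on the left and by $loop$ on the right. The CRWL-denotation of $f(x)$ is the downward closure of $pr(x)$, so in CRWL this program is correct.

Now take the rule $test(\langle Y,Z\rangle)\to1\Leftarrow Y<>Y$, where $<>$ is divergence. According to the table, $test(pr(0,loop))$ fails finitely. But every SAS of $f(0,loop)$ contains $\bot$, because the head $f(0,0)$ can be neither matched nor discarded. So $test(f(0,loop))$ does not fail finitely.

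## 3 The CRWLF Framework with Primitives

### 3.1 Technical Preliminaries

The constructors include $0$, $1$ and the tuple constructors $\langle\dots\rangle$ that we need. A *value* is a ground term built from constructors, $\bot$ and $\mathsf F$, and $\mathbb V$ is the set of values. Expressions may also contain variables, function symbols and $fails$.

The ordering $\sqsubseteq$ is the least one that has $\bot$ as minimum and is compatible with all symbols. Thus $\mathsf F$ is maximal, and only $\bot$ is strictly below it. Two elements of a poset are *consistent* if they have a common upper bound.

For a poset $Z$, let $P(Z)$ be the set of its non-empty finite subsets, with the Egli–Milner preorder [Plo76]: $A\sqsubseteq A'$ if each element of $A$ is below one of $A'$, and each element of $A'$ is above one of $A$. We write $A\equiv A'$ when $A\sqsubseteq A'\sqsubseteq A$. Two immediate facts will be used.

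- **(U)** If $A\sqsubseteq A'$, and $M(a)\sqsubseteq M'(a')$ whenever $a\sqsubseteq a'$, then $\bigcup_{a\in A}M(a)\sqsubseteq\bigcup_{a'\in A'}M'(a')$.
- **(A)** If $A\equiv A'$ and $A'$ is an antichain, then $A=A'$.

A program is a finite set of rules $f(\bar s)\to e\Leftarrow\bar C$ not containing $\bot$ or $\mathsf F$. The tuple $\bar s$ is a linear tuple of constructor terms and contains all the variables of the rule. The conditions are joinabilities $e_1\bowtie e_2$ or divergences $e_1<>e_2$. Each function has at least one rule, so that SAS's are non-empty.

### 3.2 The Proof Calculus

We need only ground statements, whose derivations are ground because there are no extra variables. We keep the numbering of [LS04] and omit its rule 2, which concerns variables. Below, $R$ is a rule $f(\bar s)\to e\Leftarrow\bar C$. In (3), (4) and (15), $\bar t$ ranges over $\mathcal C_1\times\dots\times\mathcal C_a$.

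| | Premises | Conclusion |
|---|---|---|
| (1) | none | $e\lhd\{\bot\}$ |
| (3) | $e_i\lhd\mathcal C_i$, with $c$ a constructor or $\mathsf F$ | $c(\bar e)\lhd\{c(\bar t)\}_{\bar t}$ |
| (4) | $e_i\lhd\mathcal C_i$, and $f(\bar t)\lhd_R\mathcal C_{R,\bar t}$ for all $\bar t$ and all rules $R$ of $f$ | $f(\bar e)\lhd\bigcup\mathcal C_{R,\bar t}$ |
| (5) | none | $f(\bar t)\lhd_R\{\bot\}$ |
| (6) | $\bar t=\bar s\theta$, $e\theta\lhd\mathcal C$, and all of $\bar C\theta$ | $f(\bar t)\lhd_R\mathcal C$ |
| (7) | $\bar t=\bar s\theta$, and the complement of a member of $\bar C\theta$ | $f(\bar t)\lhd_R\{\mathsf F\}$ |
| (8) | $\bar t$ and $\bar s$ clash | $f(\bar t)\lhd_R\{\mathsf F\}$ |
| (13) | $e\lhd\{\mathsf F\}$ | $fails(e)\lhd\{1\}$ |
| (14) | $e\lhd\mathcal C$, with $\mathcal C\not\subseteq\{\bot,\mathsf F\}$ | $fails(e)\lhd\{0\}$ |

A clash is an occurrence of two different symbols, each a constructor or $\mathsf F$, at the same position.

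Rules 9–12 derive constraints from $e_1\lhd\mathcal C_1$ and $e_2\lhd\mathcal C_2$. They give $e_1\bowtie e_2$ if some pair in $\mathcal C_1\times\mathcal C_2$ satisfies a relation $\downarrow$, and its complement if every pair satisfies $\not\downarrow$. Divergence is treated likewise with $\uparrow$ and $\not\uparrow$. We use only the following facts [LS04, Proposition 1]: the four relations are preserved by refining either side, $\downarrow$ and $\not\downarrow$ are disjoint, and so are $\uparrow$ and $\not\uparrow$.

**Definition 1 (Primitives).** A *primitive* is a new symbol $p$ with a monotonic map $p:\mathbb V^a\to P(\mathbb V)$. It is *$n$-valued* if $|p(\bar t)|\le n$ for all $\bar t$. It may occur in bodies and conditions, and has the rule

> (15) from $e_i\lhd\mathcal C_i$ for all $i$, infer $p(\bar e)\lhd\bigcup_{\bar t}p(\bar t)$.

### 3.3 Tables and Definability

A *table* is a monotonic map $\varphi:\mathbb B^m\to P(\mathbb B^k)$, with $m\ge0$ and $k\ge1$. We identify $y\in\mathbb B^k$ with the value $\langle y\rangle$, and write $\bar\bot$ for the least tuple. A table becomes a primitive by reading every argument other than $0,1$ as $\bot$. The table $toss$ has no arguments and returns $\{\langle0\rangle,\langle1\rangle\}$.

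Programs written in generate-and-test style leave $\mathsf F$ in their SAS's, and our negative results should cover them. For a value $t\ne\mathsf F$, define its *reading* $\rho(t)\in\mathbb B^k$. If $t$ is a $k$-tuple, replace its components other than $0,1$ by $\bot$. Otherwise let $\rho(t)=\bar\bot$. This map is monotonic. Put $\rho(\mathcal C)=\{\rho(t):t\in\mathcal C,\ t\ne\mathsf F\}$.

**Definition 2 (Definability).** Let $f$ be a function of a program, and $\varphi$ a table.

- $f$ *defines* $\varphi$ if, for each $x\in\mathbb B^m$, the expression $f(x)$ has a greatest SAS and this SAS is $\equiv\varphi(x)$.
- $f$ *weakly defines* $\varphi$ if each $f(x)$ has an SAS $\mathcal C$ such that $\rho(\mathcal C')\equiv\varphi(x)$ for all its SAS's $\mathcal C'\sqsupseteq\mathcal C$.

A table is *(weakly) definable from* a set $\Psi$ of primitives if some program using only primitives in $\Psi$ has such a function.

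The first notion implies the second, since a value lying between two members of $\mathbb B^k$ belongs to $\mathbb B^k$. We prove positive results for the first notion and negative results for the second.

## 4 Properties of CRWLF with Primitives

Fix a program with primitives in $\Psi$. We first single out a cofinal sequence of SAS's for each ground expression. Define $S_\ell(e)$ by induction on $\ell$ and then on $e$, writing $S_\ell(\bar e)$ for the product of the sets $S_\ell(e_i)$.

- $S_\ell(\bot)=\{\bot\}$, and $S_\ell(c(\bar e))=\{c(\bar t):\bar t\in S_\ell(\bar e)\}$ for $c$ a constructor or $\mathsf F$.
- $S_\ell(p(\bar e))=\bigcup_{\bar t\in S_\ell(\bar e)}p(\bar t)$.
- $S_\ell(fails(e))$ is $\{1\}$ if $S_\ell(e)=\{\mathsf F\}$, is $\{0\}$ if $S_\ell(e)\not\subseteq\{\bot,\mathsf F\}$, and is $\{\bot\}$ otherwise.
- $S_0(f(\bar e))=\{\bot\}$, and $S_{\ell+1}(f(\bar e))$ is the union of the sets $S^R_\ell(\bar t)$ over the rules $R$ of $f$ and all $\bar t\in S_{\ell+1}(\bar e)$.

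To define $S^R_\ell$, say that a constraint *holds at stage $\ell$* if the sets $S_\ell$ of its two sides satisfy the condition of the corresponding rule among 9–12. For $R=(f(\bar s)\to e\Leftarrow\bar C)$, the *guard* $b^R_\ell(\bar t)$ and the set $S^R_\ell(\bar t)$ are:

- $1$ and $S_\ell(e\theta)$, if $\bar t=\bar s\theta$ and all of $\bar C\theta$ hold at stage $\ell$;
- $0$ and $\{\mathsf F\}$, if $\bar t$ and $\bar s$ clash, or if $\bar t=\bar s\theta$ and the complement of a member of $\bar C\theta$ holds at stage $\ell$;
- $\bot$ and $\{\bot\}$ otherwise.

The first two cases exclude each other, by the disjointness recalled above. Note that $S_\ell(t)=\{t\}$ for each value $t$.

**Proposition 1.** *For ground expressions $e,e'$:*

*a) $e\lhd S_\ell(e)$ is derivable.*

*b) If $\ell\le\ell'$ and $e\sqsubseteq e'$, then $S_\ell(e)\sqsubseteq S_{\ell'}(e')$.*

*c) If $e\lhd\mathcal C$ is derivable, then $\mathcal C\sqsubseteq S_\ell(e)$ for all large $\ell$.*

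*Proof.* a) Follow the inductive definition. Its clauses are instances of rules 1, 3, 15, 13, 14 and 4. By the induction hypothesis, a constraint holding at stage $\ell$ is derivable. The three cases of $S^R_\ell$ then follow by rule 6, by rule 7 or 8, and by rule 5.

b) We prove it together with the following statement.

*d) If $\ell\le\ell'$ and $\bar t\sqsubseteq\bar t'$, then $b^R_\ell(\bar t)\sqsubseteq b^R_{\ell'}(\bar t')$ and $S^R_\ell(\bar t)\sqsubseteq S^R_{\ell'}(\bar t')$.*

For b) at $\ell$, use induction on $e$. The case $e=\bot$ is trivial, as is a function call when $\ell=0$. Constructors and primitives follow from (U). The remaining function calls follow from (U) and d) at $\ell-1$. For $fails$, observe that only $\{\mathsf F\}$ is above $\{\mathsf F\}$, and that a value outside $\{\bot,\mathsf F\}$ has all its refinements outside that set.

For d) at $\ell$, a clash persists under refinement. If $\bar t=\bar s\theta$, linearity gives $\bar t'=\bar s\theta'$ with $\theta\sqsubseteq\theta'$. The conditions of rules 9–12 are preserved upwards by the Egli–Milner preorder: the existential ones by its first half, and the universal ones by its second half. So b) at $\ell$ shows that a guard $1$ or $0$ persists, and that $S_\ell(e\theta)\sqsubseteq S_{\ell'}(e\theta')$.

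c) Use induction on the derivation. Prove simultaneously that $f(\bar t)\lhd_R\mathcal C$ implies $\mathcal C\sqsubseteq S^R_\ell(\bar t)$ for large $\ell$, and that derivable constraints hold at all large stages.

For rule 4 there are finitely many premises. For large $\ell$ we therefore have $\mathcal C_i\sqsubseteq S_{\ell+1}(e_i)$ and, by d), $\mathcal C_{R,\bar t}\sqsubseteq S^R_\ell(\bar t')$ whenever $\bar t\sqsubseteq\bar t'$. Apply (U). Rules 3 and 15 are handled in the same way, and rules 1 and 5 are trivial. Rules 6–8 follow from the definition of $S^R_\ell$, and rules 9–14 from the persistence facts in b). ∎

Consequently, SAS's of consistent ground expressions have a common refinement. Adding primitives thus preserves consistency, and monotonicity in the form b). These laws cannot tell a table from a program.

The next result says that, at a fixed stage, a program makes its choices in one order, whatever its arguments.

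**Definition 3 (Schemes).** A *scheme* over $\Psi$ is a finite list of lines
$$z_j\in p_j\big(g_j(x,z_1,\dots,z_{j-1})\big)\qquad(j=1,\dots,r)$$
and a result $h(x,z_1,\dots,z_r)$. Here $x$ is a tuple of values, $p_j\in\Psi\cup\{toss\}$, and $g_j,h$ are arbitrary monotonic single-valued maps on tuples of values.

A *run* over $x$ is a sequence $u=(x,z_1,\dots,z_j)$ satisfying the first $j$ lines. It is *complete* if $j=r$. Otherwise its *children* are the runs extending it by one step. The scheme *gives* the map $x\mapsto\{h(u):u\text{ a complete run over }x\}$.

Every run extends to a complete one. If $u\sqsubseteq u'$ are incomplete runs of equal length, their sets of children are related by the Egli–Milner preorder.

**Proposition 2.** *For every $\ell$ and every expression $e$ with variables among $\bar X$, the map $\bar t\mapsto S_\ell(e[\bar X:=\bar t])$ is given by a scheme over $\Psi$.*

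*Proof.* Primitives and monotonic single-valued maps are given by schemes. If $\Phi,\Phi_1,\dots,\Phi_a$ are given by schemes, concatenating their lines yields one for the substitution
$$x\mapsto\bigcup\{\Phi(\bar y):\bar y\in\Phi_1(x)\times\dots\times\Phi_a(x)\}.$$
Let $sel(b,y,y')$ be $y$ if $b\in\{1,\langle1\rangle\}$, be $y'$ if $b\in\{0,\langle0\rangle\}$, and be $\bot$ otherwise. This map is monotonic. The union of $\Phi_1$ and $\Phi_2$ is the substitution $sel(toss,\Phi_1,\Phi_2)$, so it too is given by a scheme.

Now use induction on $\ell$ and then on $e$. Variables, constructors, primitives and calls at stage $0$ are covered by these remarks. An expression $fails(e')$ yields a single-valued map, which is monotonic by Proposition 1.

For a call at stage $\ell+1$ it remains to treat $S^R_\ell$. Let $e'$ be the body of $R$. Let $\theta_{\bar t}$ be the substitution matching its head with $\bar t$ if there is one, and let it send every variable to $\bot$ otherwise. Matching persists under refinement, so $\theta_{\bar t}$ is monotonic in $\bar t$. We have
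$$S^R_\ell(\bar t)=\{sel(b^R_\ell(\bar t),y,\mathsf F):y\in S_\ell(e'\theta_{\bar t})\}.$$
The guard is monotonic by d), and the induction hypothesis applies to $e'$. ∎

A scheme *represents* a table $\varphi$ if the map $\Phi$ that it gives satisfies $\rho(\Phi(x))\equiv\varphi(x)$ for all $x\in\mathbb B^m$. Since $\mathbb B^m$ is finite, one sufficiently large stage serves all arguments. We obtain:

**Corollary 1.** *A table weakly definable from $\Psi$ is represented by a scheme over $\Psi$.*

For the positive results, say that $f$ defines $\varphi$ *exactly* if $S_\ell(f(x))=\varphi(x)$ for all $x$ and all large $\ell$. By Proposition 1, $f$ then defines $\varphi$. Tables are composed by $(\psi\circ\varphi)(x)=\bigcup_{y\in\varphi(x)}\psi(y)$.

**Proposition 3.** *The tables exactly definable from $\Psi$ include the tables in $\Psi$ and all 1-valued tables. They are closed under union and composition.*

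*Proof.* A table $p\in\Psi$ is defined by $f(\bar X)\to p(\bar X)$. For union, use the rules $f(\bar X)\to f_1(\bar X)$ and $f(\bar X)\to f_2(\bar X)$. For composition, use $f(\bar X)\to f'(f_1(\bar X))$ and $f'(\langle\bar Y\rangle)\to f_2(\bar Y)$. At large stages all these heads match, so neither $\bot$ nor $\mathsf F$ is added.

For a 1-valued table it suffices to express each component $g:\mathbb B^m\to\mathbb B$. Example 1 provides Kleene's $\neg,\wedge,\vee$. For $a\in\mathbb B^m$, let $L_a$ be the conjunction of the $X_i$ with $a_i=1$ and the $\neg X_i$ with $a_i=0$. At $x$ it equals $1$ iff $a\sqsubseteq x$, and $0$ iff $a$ and $x$ are inconsistent. Put $N_b=\bigvee_{g(a)=b}L_a$ and consider
$$N_1\vee(loop\wedge\neg N_0).$$

- If $g(x)=1$, then $N_1=1$ and the result is $1$.
- If $g(x)=0$, then $N_0=1$. Also $N_1=0$, since by monotonicity every $a$ with $g(a)=1$ is inconsistent with $x$. The result is $0$.
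- If $g(x)=\bot$, neither $N_0$ nor $N_1$ is $1$, and the result is $\bot$. ∎

**Remark.** Programs can observe every distinction that $\equiv$ makes. Let $Z\subseteq\mathbb B^k$ be upward closed, and let $g$ be $1$ on $Z$ and $\bot$ elsewhere. Take the rules $t_b(\langle\bar Y\rangle)\to1\Leftarrow g(\bar Y)\bowtie b$, and let $e$ have greatest SAS $A\subseteq\mathbb B^k$. Then $fails(t_1(e))\lhd\{0\}$ iff $A$ meets $Z$, and $fails(t_0(e))\lhd\{1\}$ iff $A\subseteq Z$. These tests determine $A$ up to $\equiv$.

**Theorem 1 (Definable tables).** *For a table $\varphi$ the following are equivalent:*

*a) $\varphi$ is definable without primitives.*

*b) $\varphi$ is weakly definable from 1-valued primitives.*

*c) There are monotonic $s_1,\dots,s_q:\mathbb B^m\to\mathbb B^k$ with $\varphi(x)\equiv\{s_1(x),\dots,s_q(x)\}$ for all $x$.*

*Proof.* Proposition 3 gives c) ⇒ a), and a) ⇒ b) is immediate.

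Assume b) and take a representing scheme. Fixing the outcomes of its tosses in all possible ways gives monotonic maps $h_1,\dots,h_q:\mathbb B^m\to\mathbb V$. At each $x$, at least one of them differs from $\mathsf F$. Let $s_i(x)$ be the reading of the first entry other than $\mathsf F$ in the list
$$h_i(x),\ h_1(x),\ \dots,\ h_q(x).$$
Then $\{s_i(x)\}_i=\rho(\{h_i(x)\}_i)\equiv\varphi(x)$.

When $x$ is refined, the entries before the chosen one remain $\mathsf F$. If the chosen entry is $\bot$, then $s_i(x)=\bar\bot$. Otherwise it is refined to a value other than $\mathsf F$ and is chosen again. Hence $s_i$ is monotonic. ∎

**Corollary 2.** *The table $pr$ is not weakly definable from 1-valued primitives. Every table with $m\le1$ or $k=1$ is definable without primitives.*

*Proof.* Suppose $pr$ were weakly definable. By Theorem 1 and (A), some monotonic $s$ has $s(x)\in pr(x)$ for all $x$. For $i,j\in\{0,1\}$, write $s(i,\bot)=\langle a_i,\bot\rangle$ and $s(\bot,j)=\langle\bot,b_j\rangle$. Then $s(i,j)=\langle a_i,b_j\rangle$, so $a_i+b_j=ij$ modulo 2. Adding these four equations gives $0=1$.

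For the second claim we verify c). The case $m=0$ is trivial. If $m=1$ and $y\in\varphi(x)$, choose $y_0\in\varphi(\bot)$ below $y$, with $y_0=y$ if $x=\bot$. Choosing results above $y_0$ at the remaining arguments gives a monotonic selection through $y$.

If $k=1$ and $b\in\{0,1\}$, let $s_b(x)$ be $b$ if $b\in\varphi(x)$, be $\neg b$ if $\varphi(x)=\{\neg b\}$, and be $\bot$ otherwise. Let $s_\bot(x)$ be $\bot$ if $\bot\in\varphi(x)$, and $s_0(x)$ otherwise. Under refinement, the results $0,1$ persist and a set without $\bot$ does not change. So these three maps are monotonic, and their values at $x$ form $\varphi(x)$. ∎

## 5 Coverings

### 5.1 Technical Preliminaries

Let $\Phi:D\to P(Q)$ be monotonic, where $D$ and $Q$ are finite posets with least elements. We call $\Phi$ *separated at $x$* if $\Phi(x)$ consists of at least two pairwise inconsistent elements. In that case, for $x\sqsubseteq x'$, each element of $\Phi(x')$ is above exactly one element of $\Phi(x)$. This defines a surjection
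$$\pi_{x,x'}:\Phi(x')\to\Phi(x).$$
By uniqueness, these maps compose along chains of such points. A *zigzag* is a sequence of points in which neighbours are comparable. A set is *connected* if any two of its points are joined by a zigzag within it.

**Definition 4 (Coverings).** $\Phi$ is a *covering of degree* $d\ge2$ if there is a non-empty connected set $U$, its *support*, such that $\Phi$ is separated with exactly $d$ elements at each point of $U$, and returns only the least element outside $U$.

The support is upward closed. On it the maps $\pi$ are bijections, so a zigzag transports results bijectively from one end to the other. Fix $x_0\in U$ and identify $\Phi(x_0)$ with $\{1,\dots,d\}$. A *frame* at $x$ is a bijection $\sigma:\{1,\dots,d\}\to\Phi(x)$ obtained by transport along a zigzag in $U$.

The frames at $x_0$ form the *monodromy group* $G\le\mathfrak S_d$, or simply the *group* of $\Phi$. Up to relabelling it does not depend on $x_0$. The frames at any point form a coset $\sigma G$.

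The table $toss$ is a covering with trivial group. The table $pr$ is a covering with group $\mathfrak S_2$, because the closed zigzag
$$(0,\bot),(0,0),(\bot,0),(1,0),(1,\bot),(1,1),(\bot,1),(0,1),(0,\bot)\tag{Z}$$
exchanges its two results.

We will build examples on arbitrary posets and then code them as tables. A poset is *coherent* if every pairwise consistent subset has a least upper bound. Part a) below is a finite form of Plotkin's coding [Plo78].

**Lemma 1 (Coding).** *Let $D,Q$ be finite posets, each with a least element and at least one other element.*

*a) For some $N$ there is an order embedding $code:Q\to\mathbb B^N$ that preserves the least element and inconsistency. If $Q$ is coherent, it has a monotonic left inverse $dec$.*

*b) If $D$ is coherent and $\Phi:D\to P(Q)$ is monotonic, then $[\Phi]=code\circ\Phi\circ dec$ is a table. If $\Phi$ is a covering with support $D\setminus\{\bot\}$, then $[\Phi]$ is a covering of the same degree and group.*

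*Proof.* a) The tuple $code(y)$ has a coordinate for each $q\ne\bot$, equal to $1$ if $q\sqsubseteq y$ and to $\bot$ otherwise. It also has a coordinate for each inconsistent pair $(q,q')$, equal to $1$ if $q\sqsubseteq y$, to $0$ if $q'\sqsubseteq y$, and to $\bot$ otherwise. The first coordinates make it an embedding, and the second preserve inconsistency.

The elements $y$ with $code(y)\sqsubseteq z$ are therefore pairwise consistent. In the coherent case, let $dec(z)$ be their least upper bound.

b) Monotonicity is clear, and separation is preserved by a). A point $z$ with $dec(z)\ne\bot$ lies above $code(x)$ for some $x\ne\bot$, so these points form a connected set. Both $code$ and $dec$ send zigzags in the supports to zigzags with the same transport. Since $dec\circ code$ is the identity, the groups agree. ∎

**Proposition 4.** *Every $G\le\mathfrak S_d$, with $d\ge2$, is the group of a covering table of degree $d$.*

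*Proof.* Let $\gamma_1,\dots,\gamma_q$ generate $G$, with $q\ge1$. Take the graph formed by $q$ cycles of length four sharing one vertex. Let $D$ consist of $\bot$, the vertices and the edges, with each edge above its ends. The graph is simple and has no triangles, so $D$ is coherent.

Let $Q$ consist of $\bot$ and the pairs $(x,i)$ with $x\ne\bot$ and $1\le i\le d$. Put $(v,i)\sqsubseteq(e,i)$ for each incident vertex $v$ and edge $e$, except at one incidence of the $j$-th cycle, where we put $(v,\gamma_j(i))\sqsubseteq(e,i)$.

Define $\Phi(\bot)=\{\bot\}$, and $\Phi(x)=\{x\}\times\{1,\dots,d\}$ otherwise. Transport round the $j$-th cycle is $\gamma_j^{\pm1}$, so $\Phi$ is a covering with group $G$. Apply Lemma 1. ∎

### 5.2 An Invariant of Schemes

A scheme may produce the same result many times, and its number of runs may vary with the arguments. We need an invariant that is insensitive to both.

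Fix a scheme representing a table $\varphi$. Label each line *plain* or *covering*, the second label being allowed only when its primitive is a covering table.

Suppose the next line of a run $u$ is covering, with degree $d$ and group $H$. A *listing* of $u$ is a tuple $(w_1,\dots,w_d)$ of its children, obtained as follows. If the argument of the primitive is in the support, choose a frame $\sigma$ there and put $w_i=(u,\sigma(i))$. Otherwise repeat the only child $d$ times. Two listings differ by a permutation in $H$.

An *evaluation* consists of a set $W$ and a map $\alpha_j$ for each line:

- for a plain line, $\alpha_j$ sends non-empty finite subsets of $W$ to $W$;
- for a covering line, $\alpha_j:W^d\to W$ is invariant under permuting its arguments by $H$.

Let $\varphi$ be separated at $x$. For a complete run $u$ over $x$, let $out(u)$ be $\mathsf F$ if $h(u)=\mathsf F$, and $\rho(h(u))$ otherwise. By (A), the outcomes other than $\mathsf F$ are precisely the elements of $\varphi(x)$.

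Given $\nu:\varphi(x)\cup\{\mathsf F\}\to W$, put $val_\nu(u)=\nu(out(u))$ for complete runs. For any other run, apply the map $\alpha_j$ of its next line to the set of values of its children, or to the values of a listing, according to the label. We regard $x$ itself as the run of length zero.

**Lemma 2 (Invariance).** *Let $\varphi$ be separated at $x$ and $x'$, with $x\sqsubseteq x'$. Extend $\pi=\pi_{x,x'}$ by $\pi(\mathsf F)=\mathsf F$. Then*
$$val_\nu(x)=val_{\nu\circ\pi}(x').$$
*In particular, $val_\nu(x)=val_{\nu\circ\gamma}(x)$ whenever $\gamma$ is the transport round a closed zigzag at $x$ along which $\varphi$ is separated with a constant number of results.*

*Proof.* We show $val_\nu(u)=val_{\nu\circ\pi}(u')$ for runs $u\sqsubseteq u'$ of equal length over $x$ and $x'$, by downward induction on the length.

- *Complete runs.* We have $h(u)\sqsubseteq h(u')$. Also $h(u)\ne\bot$, since separation excludes $\bar\bot$ from $\varphi(x)$. Thus $h(u)=\mathsf F$ iff $h(u')=\mathsf F$. If neither is $\mathsf F$, then $out(u)\sqsubseteq out(u')$. In both cases $out(u)=\pi(out(u'))$.
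- *Plain lines.* Each child of $u$ is below a child of $u'$, and each child of $u'$ is above a child of $u$. By the induction hypothesis, the two sets of values coincide.
- *Covering lines.* It suffices to find listings with $w_i\sqsubseteq w'_i$ for all $i$. If the argument at $u$ is outside the support, its only child $(u,\bar\bot)$ is below every child of $u'$. Otherwise both arguments are in the support. Choose a frame at the larger one and transport it to the smaller.

The last assertion follows by applying the equality at each step of the zigzag, where $\pi$ is bijective. ∎

## 6 Primitives Related to One Another

### 6.1 Definability of Coverings

Let $\mathcal K$ be a non-empty class of finite groups closed under subgroups and homomorphic images.

**Theorem 2 (Solvability criterion).** *Let $n\ge1$, and let $\varphi$ be a covering table with group $G$. The following are equivalent:*

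*a) $\varphi$ is definable from finitely many covering tables, each of which is $n$-valued or has its group in $\mathcal K$.*

*b) $\varphi$ is weakly definable from the $n$-valued primitives together with the covering tables whose groups are in $\mathcal K$.*

*c) Each composition factor of $G$ embeds in $\mathfrak S_n$ or belongs to $\mathcal K$.*

The implication a) ⇒ b) is immediate. The other two are proved in separate lemmas.

**Lemma 3.** *b) implies c).*

*Proof.* Take a representing scheme. Label the lines with $n$-valued primitives plain, and the remaining lines covering. All the latter have groups in $\mathcal K$, since $toss$ has trivial group.

*An invariant object.* Let $x_0$ be the base point of $\varphi$, and regard the elements of $\varphi(x_0)\cup\{\mathsf F\}$ as atoms. Let $W$ be the closure of the atoms under forming finite sets and tuples. The group $G$ acts on $W$ by renaming atoms, fixing $\mathsf F$.

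For a plain line, let $\alpha_j$ return the set it is given. For a covering line with group $H$, let
$$\alpha_j(v_1,\dots,v_d)=\{(v_{\eta(1)},\dots,v_{\eta(d)}):\eta\in H\}.$$
These maps commute with the action of $G$. Writing $\tau=val_{id}$, we therefore have $val_\gamma(u)=\gamma\,\tau(u)$ for $\gamma\in G$. By Lemma 2, $G$ fixes $\tau(x_0)$.

*A chain of subgroups.* List the incomplete runs over $x_0$ as $u_1,\dots,u_q$, with parents before children. Let $A_i=\{\tau(w):w\text{ a child of }u_i\}$. Put $G_0=G$, and let $G_i$ be the subgroup of $G_{i-1}$ that fixes each element of $A_i$.

The group $G_{i-1}$ fixes $\tau(u_i)$, because $u_i$ is $x_0$ or a child of an earlier run. Now $A_i$ is either $\tau(u_i)$ itself or the set of entries of its tuples. So $G_{i-1}$ permutes $A_i$, and $G_i$ is the kernel of this action. The last group $G_q$ fixes every outcome, hence all of $\varphi(x_0)$, and is trivial.

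*The quotients.* If the next line of $u_i$ is plain, then $|A_i|\le n$, and $G_{i-1}/G_i$ embeds in $\mathfrak S_n$.

If it is covering with group $H$, let $(v_1,\dots,v_d)$ be the values of a listing, and consider
$$L=\{(\gamma,\eta)\in G_{i-1}\times H:\ \gamma v_l=v_{\eta(l)}\text{ for all }l\}.$$
This is a subgroup. It projects onto $G_{i-1}$, because $G_{i-1}$ fixes $\tau(u_i)$. Moreover, $(\gamma,1)\in L$ implies $\gamma\in G_i$. The surjection $L\to G_{i-1}/G_i$ thus factors through the projection of $L$ to $H$. Hence $G_{i-1}/G_i\in\mathcal K$.

By the Jordan–Hölder theorem, each composition factor $\Gamma$ of $G$ belongs to $\mathcal K$ or is a quotient of a subgroup of $\mathfrak S_n$. Consider the second case. The chain $\mathfrak S_n\ge\mathfrak S_{n-1}\ge\dots\ge1$ has indices at most $n$. Neither intersecting with a subgroup nor passing to a quotient increases indices. So $\Gamma$ has a proper subgroup of index at most $n$. Being simple, $\Gamma$ acts faithfully on its cosets, and embeds in $\mathfrak S_n$. ∎

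**Lemma 4.** *c) implies a).*

*Proof.* The program will choose a frame in several steps, and then return one of its entries.

Take a composition series of $G$. Refine each step whose factor embeds in $\mathfrak S_n$ by the preimages of a chain of point stabilizers, and delete repetitions. This gives
$$G=G_0>G_1>\dots>G_r=1,$$
where each $G_{j+1}$ either has index at most $n$ in $G_j$, or is normal in $G_j$ with quotient in $\mathcal K$.

*The intermediate posets.* Let $U$ be the support of $\varphi$ and $d$ its degree. Let $E_j$ be the set of pairs $(x,\sigma G_j)$, with $x\in U$ and $\sigma$ a frame at $x$. Order it by
$$(x,c)\sqsubseteq(x',c')\iff x\sqsubseteq x'\ \text{ and }\ c=\pi_{x,x'}\,c'.$$
For $x\sqsubseteq x'$ in $U$, this ordering is a bijection between the elements over $x$ and those over $x'$. These bijections compose along chains. Since every frame arises from a zigzag, $E_j$ is connected. Let $D_j$ be $E_j$ with a least element added.

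We check that $D_j$ is coherent. Let $A\subseteq E_j$ be non-empty and pairwise consistent. The base points of its elements are pairwise consistent in $\mathbb B^m$, so they have a least upper bound $x$, which lies in $U$. For $a\in A$, let $a^x$ be the element over $x$ above $a$.

Suppose $a,b\in A$ have the upper bound $c$. Transport $c$ down to the least upper bound of their two base points. The resulting element is above both $a$ and $b$, and transporting it up to $x$ gives $a^x=b^x$. So all the $a^x$ coincide, and this element bounds $A$. Any upper bound of $A$ lies over a point above $x$. It is the transport of $a$, hence also of $a^x$, and so it is above $a^x$.

*The primitives.* Define $\Phi_j:D_j\to P(D_{j+1})$ by $\Phi_j(\bot)=\{\bot\}$ and
$$\Phi_j(x,\sigma G_j)=\{(x,\sigma\gamma G_{j+1}):\gamma\in G_j\}.$$
Transport matches these sets bijectively at comparable points of $E_j$. Distinct elements over the same $x$ are inconsistent. So $\Phi_j$ is a covering with support $E_j$ and degree $[G_j:G_{j+1}]$. If this index is at most $n$, the table $[\Phi_j]$ is $n$-valued.

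Otherwise $\Gamma=G_j/G_{j+1}$ belongs to $\mathcal K$. Right multiplication by $\Gamma$ is a regular action on each of the displayed sets, and it commutes with transport. The group of $\Phi_j$ therefore lies in the centralizer of a regular action of $\Gamma$. That centralizer is isomorphic to $\Gamma$. By Lemma 1, the group of $[\Phi_j]$ belongs to $\mathcal K$.

*The program.* Let $first(x)$ be the code of the unique element of $E_0$ over $x$ if $x\in U$, and $\bar\bot$ otherwise. Let $last_i(z)$ be $\sigma(i)$ if $dec(z)=(x,\{\sigma\})\in E_r$, and $\bar\bot$ if $dec(z)=\bot$. These are monotonic 1-valued tables. We have
$$\varphi=\bigcup_{i=1}^d\ last_i\circ[\Phi_{r-1}]\circ\dots\circ[\Phi_0]\circ first,$$
because on $U$ the part before $last_i$ returns the codes of all frames, and outside $U$ it returns $\{\bar\bot\}$. Proposition 3 completes the proof. ∎

**Corollary 3.**

*a) A covering table is definable from covering tables with cyclic groups if and only if its group is solvable.*

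*b) Every covering table of degree 4 is definable from 3-valued tables.*

*c) For each $d\ge5$, some covering table of degree $d$ is not weakly definable from all $(d-1)$-valued primitives and all covering tables with solvable groups together.*

*Proof.* For a), take $n=1$ and let $\mathcal K$ be the cyclic groups. For b), take $n=3$ and let $\mathcal K$ be the trivial groups: the composition factors of subgroups of $\mathfrak S_4$ have order 2 or 3. For c), apply Proposition 4 to the alternating group of degree $d$. It is simple and non-abelian, and its order $d!/2$ exceeds $(d-1)!$. ∎

### 6.2 Strictness at Every Level

Corollary 3 might suggest that four values are no stronger than three, as happens for the degree of polynomial equations. This is false for general tables, where there is a second obstruction that no covering removes.

**Theorem 3 (Strictness).** *For each $n\ge2$ there is an $(n+1)$-valued table that is not weakly definable from all $n$-valued primitives and all covering tables together.*

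*Proof.* *The table.* Take $n+1$ copies of $\mathbb B^2$, numbered $0,\dots,n$, and identify their least elements. Write $x_i$ for the copy of $x$ with number $i$. We extend this poset in two ways.

- $D$ has one new element $\star$, placed above all the points $v_i=(0,\bot)_i$.
- $Q$ has new maximal elements $\star_0,\dots,\star_n$, with $(1,\bot)_i\sqsubseteq\star_i$, and $(0,\bot)_i\sqsubseteq\star_j$ for $j\ne i$.

The poset $D$ is coherent. A pairwise consistent subset contained in one copy has its least upper bound there. Any other pairwise consistent subset lies in $\{\bot,\star,v_0,\dots,v_n\}$ and has least upper bound $\star$.

Define $\Theta:D\to P(Q)$ to be $pr$ on each copy, and put $\Theta(\star)=\{\star_0,\dots,\star_n\}$. This map is monotonic, and separated at every point other than $\bot$. Our table is $[\Theta]$, which is $(n+1)$-valued. We identify elements of $D$ and $Q$ with their codes.

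*The evaluation.* Suppose that a scheme over the stated primitives represents $[\Theta]$. Label its lines with $n$-valued primitives plain, and the others covering.

Take $W=\{-1,0,1,*\}$. Each $\alpha_j$ first discards the entries $*$. It returns $*$ if nothing remains, and otherwise the sign of the sum of the remaining entries. At a plain line the entries form a set, so equal values count once.

Call a run *live* if it has a complete extension with outcome other than $\mathsf F$. We use only maps $\nu$ that send $\mathsf F$ to $*$ and everything else to $\pm1$. For these, $val_\nu(u)\ne*$ iff $u$ is live, and then $val_{-\nu}(u)=-val_\nu(u)$. Runs of length zero are live.

Let $\nu_i$ send $(1,\bot)_i$ to $-1$ and $(0,\bot)_i$ to $1$. The zigzag (Z) in copy $i$ exchanges these two results. By Lemma 2,
$$val_{\nu_i}(v_i)=val_{-\nu_i}(v_i)=-val_{\nu_i}(v_i),$$
so this value is $0$.

The map $\mu_i=\nu_i\circ\pi_{v_i,\star}$ sends $\star_i$ to $-1$ and every other $\star_j$ to $1$. For a live run $u$ over $\star$, put
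$$a(u)=\big(val_{\mu_0}(u),\dots,val_{\mu_n}(u)\big).$$
Applying Lemma 2 to $v_i\sqsubseteq\star$ for each $i$, we find that $a(\star)$ is the zero vector.

*The contradiction.* Let
$$T=\{a\in\{-1,0,1\}^{n+1}:\ a\ne0,\ \text{ and } a_i+a_l\ge0\text{ whenever }i\ne l\}.$$
Its elements are the non-zero non-negative vectors, and the vectors $\epsilon_j$ that have $-1$ at position $j$ and $1$ elsewhere. Since $n\ge2$, every element of $T$ has positive coordinate sum. We show by downward induction that $a(u)\in T$ for every live run $u$ over $\star$.

- *Complete runs.* The outcome $\star_j$ gives $a(u)=\epsilon_j$.
- *Covering lines.* Here $a(u)$ is the coordinatewise sign of a non-empty sum $s$ of elements of $T$. For $i\ne l$ we have $s_i+s_l\ge0$, and hence $\operatorname{sign}s_i+\operatorname{sign}s_l\ge0$. The coordinate sum of $s$ is positive, so $a(u)\ne0$.
- *Plain lines.* Let $J$ be the set of $j$ such that some live child has vector $\epsilon_j$. If $J$ is empty, $a(u)$ is the coordinatewise maximum of non-zero non-negative vectors, and lies in $T$. Otherwise each position outside $J$ sees the value $1$ and not $-1$, so $a(u)$ is $1$ there. Such a position exists, because $|J|\le n$. If $|J|=1$, this already gives $a(u)\in T$. If $|J|\ge2$, each position in $J$ sees both signs, so $a(u)$ is $0$ there, and again $a(u)\in T$.

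Thus $a(\star)\in T$, which contradicts $a(\star)=0$. By Corollary 1, $[\Theta]$ is not weakly definable from the stated primitives. ∎

With Corollary 2 supplying the case $n=1$, we reach our last result.

**Corollary 4.** *For every $n\ge1$, strictly more tables are definable from $(n+1)$-valued primitives than from $n$-valued primitives. No set of primitives with a common bound on the number of values, and in particular no finite set of tables, makes all tables weakly definable. This remains true if all covering tables are added.*

## 7 Final Discussion and Future Work

Consistency and monotonicity account completely for deterministic tables, but not for non-deterministic ones. A program resolves its choices in a way that can be followed coherently across all refinements of its arguments. A table only has to match results one refinement at a time. Example 3 shows how this difference can be invisible in CRWL and become observable through failure.

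The gap can be closed by one computable primitive: an interpreter that takes the total code of a table together with its arguments, and returns $\{\bot\}$ when given anything other than such a code. By Corollary 4, any single primitive that closes the gap must return arbitrarily large sets.

Our results concern the calculus as presented in [LS04]. We have not treated extra variables, higher-order functions or later reformulations of CRWLF.

Theorem 1 decides definability without primitives for all tables, since there are only finitely many monotonic maps to inspect. Theorem 2 decides definability from $n$-valued primitives only for coverings, and Theorem 3 shows that coverings do not account for the general case. We do not know whether that case is decidable, nor whether one can decide if a given table is definable from another.
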